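\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\T}{^{\mathsf T}}

\begin{document}
\title{Benign forms on the sphere via a two-point identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider forms that are \emph{benign}, i.e., whose local minima on the unit
sphere are all global. Lasserre proved that in odd degree the benign class is
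full-dimensional and grows strictly with the number of variables. We give a
short proof based on one fact: the average of the Lagrange multipliers at two
critical points is a Rayleigh quotient of the Hessian. It needs no second-order
optimality condition, implicit function theorem or geodesic convexity. The same
fact gives his robustness criterion, in odd and even degree. We also prove his
Hessian formula for the minimum without tensors, and find the exact radius of
the benign ball around a height form.
\end{abstract}
\maketitle

\section{Introduction}

Let $\cH_{n,d}$ be the space of real forms of degree $d$ in $n\ge2$ variables,
and for $f\in\cH_{n,d}$ consider the problem
\begin{equation}\label{eq:problem}
 f_\star=\min\{f(x):x\in\Sph^{n-1}\}.
\end{equation}
It is NP-hard already for cubics \cite{HL}, so it is useful to know when
finding a local minimizer is enough. A local minimizer of \eqref{eq:problem}
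that is not global is \emph{spurious}, and a form without one is \emph{benign}.
We write $\cG_{n,d}$ for the set of benign forms and call its interior points
\emph{robustly benign}.

In \cite[Theorem~4.1]{Las}, Lasserre proved the main structural theorem on
this class: for odd $d\ge3$, $\cG_{n,d}$ has nonempty interior, and adding a
dummy variable maps it onto a proper subset of $\cG_{n+1,d}$. His proof
\cite[\S8.1]{Las} perturbs the height form $x_1\|x\|^{d-1}$. It follows the
critical points in charts by the implicit function theorem, excludes new ones
by compactness on annuli and on the rest of the sphere, and then compares
$C^2$ and coefficient norms. His second route to an interior point
\cite[Theorem~5.1, Remark~5.3]{Las} uses second-order conditions to confine the
local minimizers to a cap, followed by geodesic convexity on that cap.

Nearly linear functions on balls and spheres had been studied earlier, in
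Polyak's convexity principle \cite{Pol} and by Balashov, Polyak and Tremba
\cite[\S4.1]{BPT}, who prove that a conditional gradient method converges to
their global minimum. Our smallness condition \eqref{eq:small} is of the same
type as theirs. Subtracting the Lagrange equations at two critical points is a
familiar device for quadratic objectives; see Gander \cite{Gan}.

\subsection{Contribution}
From \cite{Las} we borrow the height form and the use of polar coordinates,
but no result. Our contribution consists of the following.
\begin{enumerate}
\item Our main purpose is a simpler proof of \cite[Theorem~4.1]{Las}, stated in
full as Theorem~\ref{thm:main}. Near a height form, any two critical points
have multipliers of opposite signs, so there cannot be three. The argument is
global and treats all critical points alike. It depends only on
Lemma~\ref{lem:two} and can be read directly after it.
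\item The same lemma proves the robustness criterion
\cite[Theorem~4.3]{Las}, together with the even-degree version mentioned in
\cite[Remark~4.4(b)]{Las}. In particular benign quartics form a
full-dimensional class. In odd degree we add the converse, left open in
\cite[Remark~4.4(a)]{Las}.
\item The Hessian formula for $f_\star$ in \cite[(3.4)]{Las} is deduced there
from Banach's theorem on symmetric tensors \cite{Ban}. We give a self-contained
proof by a classical count of zeros.
\item For explicit families, we obtain the sharp perturbation radius $1/d^2$
around a height form, and shorten the classification of axial cubics
\cite[Theorem~5.5]{Las}.
\end{enumerate}

\section{Sphere, multipliers, and a two-point identity}

Vectors carry the Euclidean norm and matrices the operator norm. A unit vector
$x$ is a \emph{critical point} of a polynomial $g$ on the sphere, with
\emph{multiplier} $\lambda$, if $\nabla g(x)=\lambda x$. All local minimizers
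and maximizers are critical. For $f\in\cH_{n,d}$ we have Euler's identities
\begin{equation}\label{eq:euler}
 x\T\nabla f(x)=d\,f(x),\qquad \nabla^2f(x)\,x=(d-1)\nabla f(x).
\end{equation}
For $d\ge2$ we use two norms on $\cH_{n,d}$:
\[
 \|f\|_\infty:=\max_{\|x\|=1}|f(x)|,\qquad
 L(f):=\max_{\|x\|\le1}\|\nabla^2f(x)\|.
\]
Since $\cH_{n,d}$ has finite dimension, both define the coefficient topology.

\begin{lemma}[Two-point identity]\label{lem:two}
Let $x\ne y$ be critical points of a polynomial $g$ on $\Sph^{n-1}$, with
multipliers $\lambda,\mu$, and let $u=(x-y)/\|x-y\|$. Then for some $\xi$ on
the segment $[x,y]$,
\begin{equation}\label{eq:two}
 \frac{\lambda+\mu}{2}=u\T\nabla^2g(\xi)\,u.
\end{equation}
\end{lemma}

\begin{proof}
Since $x$ and $y$ are unit vectors,
\[
 (x-y)\T\bigl(\nabla g(x)-\nabla g(y)\bigr)
 =(\lambda+\mu)(1-x\T y)=\frac{\lambda+\mu}{2}\,\|x-y\|^2 .
\]
Apply the mean value theorem to $s\mapsto(x-y)\T\nabla g(y+s(x-y))$ on $[0,1]$.
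\end{proof}

\section{A spectral characterization of the minimum}

This section is not used in \S\ref{sec:benign}. The next inequality is due to
Kellogg \cite{Kel}. Its proof is the classical comparison with a sinusoid used
for Bernstein--Szeg\H{o} inequalities (see also \cite{CS}), and we claim no
novelty for it.

\begin{lemma}[Gradient bound]\label{lem:kellogg}
If $d\ge1$, $f\in\cH_{n,d}$ and $\|x\|=1$, then
$\|\nabla f(x)\|\le d\,\|f\|_\infty$.
\end{lemma}

\begin{proof}
Choose a unit vector $v\perp x$ with $\nabla f(x)\in\operatorname{span}\{x,v\}$,
and put
\[
 p(s)=f(x\cos s+v\sin s),\qquad h(s)=p(0)\cos(ds)+\frac{p'(0)}{d}\sin(ds).
\]
By \eqref{eq:euler}, $h$ has amplitude $\|\nabla f(x)\|/d$. If this exceeds
$\|f\|_\infty$, then $h-p$ alternates strictly in sign at the $2d$ extrema of
$h$ on $\R/2\pi\mathbb Z$, so it vanishes on each of the $2d$ open arcs between
them. As its zero at $s=0$ is multiple, it has at least $2d+1$ zeros counted
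with multiplicity. This is impossible for a nonzero trigonometric polynomial of
degree at most $d$.
\end{proof}

\begin{corollary}[Hessian formula {\cite[(3.4)]{Las}}]\label{cor:hessian}
For odd $d\ge3$ and $f\in\cH_{n,d}$,
\[
 \min_{\|x\|=1}\lambda_{\min}(\nabla^2f(x))
 =\min_{\|x\|\le1}\lambda_{\min}(\nabla^2f(x))=d(d-1)f_\star .
\]
\end{corollary}

\begin{proof}
For a unit vector $v$, apply Lemma~\ref{lem:kellogg} to $f$ and then to the
form $v\T\nabla f$, whose gradient is $(\nabla^2f)v$. With homogeneity this gives
\begin{equation}\label{eq:L}
 L(f)\le d(d-1)\|f\|_\infty .
\end{equation}
Since $f$ is odd, $\|f\|_\infty=-f_\star$, and so
$\lambda_{\min}(\nabla^2f)\ge d(d-1)f_\star$ on the unit ball. Equality holds
at a global minimizer $x$ of \eqref{eq:problem}, where
$x\T\nabla^2f(x)x=d(d-1)f_\star$ by \eqref{eq:euler}.
\end{proof}

\section{The benign class and its interior}\label{sec:benign}

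\subsection{Growth of the benign class}
Define the zero-extension $\iota_n:\cH_{n,d}\to\cH_{n+1,d}$ by
$\iota_nf(x,z):=f(x)$.

\begin{theorem}[Dimension lifting {\cite[Theorem~4.1]{Las}}]\label{thm:main}
Let $d\ge3$ be odd and $n\ge2$. Then:

\textup{(i)} $\iota_n(\cG_{n,d})\subsetneq\cG_{n+1,d}$.

\textup{(ii)} $\cG_{n,d}$ has nonempty interior in $\cH_{n,d}$, so its
dimension is $\binom{n+d-1}{d}$.
\end{theorem}

\begin{proof}
\emph{Step 1: an open ball of benign forms.}
Fix a unit vector $a$. The forms
\begin{equation}\label{eq:small}
 f(x)=(a\T x)\|x\|^{d-1}+q(x),\qquad q\in\cH_{n,d},\quad L(q)<\frac{d-1}{d},
\end{equation}
make up an open ball in $\cH_{n,d}$. On the sphere $f$ equals
$g(x):=a\T x+q(x)$. By \eqref{eq:euler}, the multiplier of any critical point
$x$ of $g$ satisfies
\[
 |\lambda|=\|a+\nabla q(x)\|\ge1-\frac{L(q)}{d-1}>L(q).
\]
For two distinct critical points, Lemma~\ref{lem:two} gives
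$|\lambda+\mu|\le2L(q)$, so their multipliers have opposite signs. Hence there
are at most two critical points. They must be the unique global minimizer and
the unique global maximizer, and the latter is not a local minimizer. Thus $f$
is benign, which proves (ii).

\medskip\noindent
\emph{Step 2: lifting.}
Let $f\in\cG_{n,d}$. The case $f=0$ is trivial, and otherwise $f_\star<0$ by
oddness. Write the points of $\Sph^n$ as $(u\sin\theta,\cos\theta)$ with
$u\in\Sph^{n-1}$ and $\theta\in[0,\pi]$, so that
\[
 \iota_nf=f(u)\sin^d\theta\ \ge\ f_\star .
\]
At a local minimizer of $\iota_nf$ we may assume $f(u)=f_\star$: if
$\sin\theta>0$ then $u$ is a local minimizer of $f$, and if $\sin\theta=0$ then
$u$ can be chosen freely. Now $\theta$ is a local minimizer of $f_\star\sin^d$
on $[0,\pi]$. Hence $\theta=\pi/2$, and the value is the global minimum
$f_\star$. This proves the inclusion in (i). It is strict because
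$\cG_{n+1,d}$ has interior by (ii), whereas the range of $\iota_n$ is a proper
subspace.
\end{proof}

\subsection{A criterion for robustness}
For $f\in\cH_{n,d}$ and orthonormal $x,u$, put
\[
 c_f(x,u):=\frac{\mathrm d^2}{\mathrm ds^2}\Big|_{s=0}f(x\cos s+u\sin s)
 =u\T\nabla^2f(x)u-d\,f(x).
\]

\begin{definition}[Second-order points]
Let $\cS(f)$ be the set of critical points $x$ of $f$ such that
$c_f(x,u)\ge0$ for all unit $u\perp x$. Such a point is \emph{nondegenerate} if
all these inequalities are strict. Write $[x]=\{x\}$ if $d$ is odd and
$[x]=\{x,-x\}$ if $d$ is even.
\end{definition}

By the usual second-order conditions, $\cS(f)$ contains all local minimizers,
and its nondegenerate points are strict local minimizers. By \eqref{eq:euler},
the multiplier of $f$ at a critical point $x$ is $d\,f(x)$. We combine
Lemma~\ref{lem:two} with a limit of normalized differences, a standard device
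of sensitivity analysis (see, e.g., \cite{Rob}).

\begin{theorem}[Robustness; {\cite[Theorem~4.3]{Las}} for odd $d$]
\label{thm:robust}
Let $d\ge2$ and $f\in\cH_{n,d}$, and suppose that
\begin{equation}\label{eq:cond}
 \cS(f)=[x_\star]\quad\text{with $x_\star$ nondegenerate.}
\end{equation}
Then every $g\in\cH_{n,d}$ close enough to $f$ has $\cS(g)=[x(g)]$, where
$x(g)$ is nondegenerate and $x(g)\to x_\star$ as $g\to f$. In particular
$[x(g)]$ is the set of local minimizers of $g$ as well as that of its global
minimizers, and $f$ is robustly benign.
\end{theorem}

\begin{proof}
The set $\cS(g)$ contains the global minimizers of $g$, so it is nonempty. For
even $d$ it is symmetric, and we then consider only its points with
$x\T x_\star\ge0$.

Let $f_k\to f$ and $x_k,y_k\in\cS(f_k)$. The conditions defining $\cS$ pass to
the limit, so both sequences converge to $x_\star$. It suffices to show that,
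for large $k$, $x_k=y_k$ and this point is nondegenerate.

If $x_k\ne y_k$ infinitely often, Lemma~\ref{lem:two} gives, for these $k$,
unit vectors $u_k\perp x_k+y_k$ and points $\xi_k\to x_\star$ with
\[
 u_k\T\nabla^2f_k(\xi_k)u_k=\tfrac d2\bigl(f_k(x_k)+f_k(y_k)\bigr).
\]
If $x_k$ is degenerate infinitely often, take instead unit vectors
$u_k\perp x_k$ with $c_{f_k}(x_k,u_k)=0$. In either case a limit point $u$ of
$(u_k)$ satisfies $u\perp x_\star$ and $c_f(x_\star,u)=0$, contrary to
\eqref{eq:cond}.
\end{proof}

\begin{example}[Quartics and other even degrees]
For even $d$, the form $f=-x_1^2\|x\|^{d-2}$ equals $-x_1^2$ on the sphere. Its
critical points are $\pm e_1$, where $c_f=2$ in every direction, and the points
with $x_1=0$, where $c_f(x,e_1)=-2$. So \eqref{eq:cond} holds, and $\cG_{n,d}$
is full-dimensional. For $d=4$ this recovers \cite[Proposition~6.4]{Las}.
\end{example}

\begin{proposition}[Converse]\label{prop:converse}
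For odd $d\ge3$, every robustly benign form satisfies \eqref{eq:cond}.
\end{proposition}
The proof is in \S\ref{app:converse}.

\section{Two explicit benign families}

\subsection{The largest benign ball around a height form}

\begin{corollary}[Sharp radius]\label{cor:radius}
Let $d\ge3$ be odd, $\|a\|=1$ and $q\in\cH_{n,d}$. If $\|q\|_\infty<1/d^2$,
then $f=(a\T x)\|x\|^{d-1}+q$ is benign and has exactly two critical points.
For every $n\ge2$, any larger ball contains a form that is not benign.
\end{corollary}

\begin{proof}
By \eqref{eq:L}, condition \eqref{eq:small} holds, so Step~1 above applies. For
sharpness let $T_d$ be the Chebyshev polynomial, let $1/d^2<\varepsilon<1$, and
take the form $q=-\varepsilon\|x\|^dT_d(a\T x/\|x\|)$, for which
$\|q\|_\infty=\varepsilon$. On the sphere $f=t-\varepsilon T_d(t)$ with
$t=a\T x$. The derivative of this function at $t=1$ is $1-\varepsilon d^2<0$,
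so $a$ is a local minimizer. It is spurious since
$f(a)=1-\varepsilon>0>f(-a)$.
\end{proof}

For cubics this improves the constant $1/\sqrt{90}$ of
\cite[Corollary~5.2]{Las} to $1/9$.

\subsection{The axial family}
The argument of Step~2 also classifies the local minimizers of
\[
 f(t,y)=t(\alpha t^2+y\T By),\qquad \alpha>0,\quad B=B\T\succ0,
\]
on the sphere $t^2+\|y\|^2=1$. Put $\gamma=\lambda_{\min}(B)$ and
$\beta=\lambda_{\max}(B)$.

\begin{theorem}[Axial cubics {\cite[Theorem~5.5]{Las}}]\label{thm:axial}
The point $(1,0)$ is a local minimizer if and only if $\gamma>3\alpha/2$, and
it is then strict and spurious. All other local minimizers are global. They
reduce to $(-1,0)$ if $\beta\le3\alpha/2$, and otherwise they are the points of
the sphere with
\[
 t=-\sqrt{\frac{\beta}{3(\beta-\alpha)}},\qquad By=\beta y.
\]
Hence $f$ is benign if and only if $\gamma\le3\alpha/2$.
\end{theorem}
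The proof is in \S\ref{app:axial}.

\section{Conclusion}

Compactness of the sphere already supplies a minimizer, so the perturbation
results above only require uniqueness. Identity \eqref{eq:two} provides it, on
the whole sphere in Theorem~\ref{thm:main} and near $x_\star$ in
Theorem~\ref{thm:robust}. Around a height form the resulting estimate is
optimal in the uniform norm. The proportion of benign forms in $\cH_{n,d}$,
asked about in \cite{Las}, is not addressed here.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:converse}}\label{app:converse}
Let $f$ be robustly benign, with global minimizer $z$.

\medskip\noindent
\emph{Step 1: $\cS(f)=\{z\}$.}
Suppose $y\in\cS(f)$ and $y\ne z$. Put $w=z-(y\T z)y$ and
\[
 q(x)=(y\T x)\|x\|^{d-1}-\bigl(\tfrac12(y\T x)^3+C(w\T x)^3\bigr)\|x\|^{d-3}.
\]
For unit $u\perp y$ we have $q(y\cos s+u\sin s)=\frac12+\frac14s^2+O(s^3)$.
Hence $y$ is a nondegenerate point of $\cS(f+\varepsilon q)$ for every
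$\varepsilon>0$. For large $C$ we also have $q(z)<q(y)$, since either $z=-y$
and $q(z)=-\frac12$, or $w\T z=\|w\|^2>0$. Then $y$ is a spurious minimizer of
$f+\varepsilon q$ for all $\varepsilon>0$, a contradiction.

\medskip\noindent
\emph{Step 2: $z$ is nondegenerate.}
Suppose $c_f(z,u)=0$ for a unit $u\perp z$. For small $\varepsilon>0$ the form
$g=f-\varepsilon(u\T x)^2(z\T x)^{d-2}$ is still robustly benign. On the
equator $u\T x=0$ we have $g\ge f_\star$, while
$g(z\cos s+u\sin s)=f_\star-\varepsilon s^2+O(s^3)$. So the minimum of $g$ on
each hemisphere $\pm u\T x\ge0$ is attained off the equator. This gives two
local minimizers, contrary to Step~1 applied to $g$. \qed

\subsection{Proof of Theorem \ref{thm:axial}}\label{app:axial}
Write $y=\sqrt{1-t^2}\,v$ with $\|v\|=1$, and $b=v\T Bv$. Then
\[
 f=\phi_b(t):=\alpha t^3+b\,t(1-t^2),\qquad
 \phi_b'(t)=b(1-t^2)+(3\alpha-2b)t^2 .
\]
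If $b\le3\alpha/2$, the only local minimizer of $\phi_b$ on $[-1,1]$ is
$\tau_b:=-1$. Otherwise there are exactly two, both strict:
$\tau_b:=-\sqrt{b/(3(b-\alpha))}$ and $1$.

For $t\ge0$ the minimum of $f$ over $v$ is $\phi_\gamma(t)$. Together with
$f(1,0)>f(-1,0)$, this proves the claim about $(1,0)$.

Any other local minimizer has $t=\tau_b<0$, and we may assume $Bv=\beta v$.
Indeed, if $t>-1$ then $v$ is a local, hence global, maximizer of the Rayleigh
quotient of $B$, and if $t=-1$ then $v$ can be chosen freely. So
$t=\tau_\beta$ and $By=\beta y$. All points of the sphere with these two
properties have the same value $\phi_\beta(\tau_\beta)$. They include the
global minimizers, so they are all global. \qed

\end{document}
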